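\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{paralist}
\usepackage{cite}
\usepackage{hyperref}

\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}

\title{Supply function competition between energy stores\\
  over many periods, with linear prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study energy stores which bid supply functions into a market that
  clears many periods together.  Prices are linear in the quantities
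  traded, with known slopes and uncertain levels.  Equilibrium is
  meant in the ex post sense of Klemperer and Meyer.

  Suppose that the stores are identical, that their feasible trades
  form a polytope, and that they may make arbitrary monotone bids.  We
  show that an equilibrium exists if and only if every face of the
  polytope contains the point of its affine hull which has least
  market impact.  Prices and profits are then unique, and an
  equilibrium bid is an explicit average of Cournot responses.

  The condition holds, over any horizon, for lossless stores limited
  only by their energy capacity.  No such store earns more than it
  would under Cournot competition.  Once storage is in surplus, the
  total profit of $n$ stores of a given size falls faster than
  exponentially in $n$, whereas the Cournot profit is of order $1/n$.
  Conversely, for identical stores which start and finish empty and
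  trade over at least four periods, any inefficiency, or any rate
  limit smaller than the capacity, rules out such an equilibrium.
  (For inefficient stores we convexify the feasible trades and allow
  prices of either sign.)
\end{abstract}

\section{Introduction}
\label{sec:intro}

A store earns its income from price differences which its own trading,
and that of its rivals, tends to remove.  Whether large amounts of
storage can pay for themselves therefore depends on how stores
compete.  Cruise, Flatley and Zachary~\cite{CFZ} analyse the case in
which stores bid quantities.  For linear prices they find that $n$
unconstrained stores keep a fraction $4n/(n+1)^2$ of the profit which
they could make by cooperating.

In electricity auctions, however, quantities may be made conditional
on prices.  The standard model of such bidding is the supply function
equilibrium of Klemperer and Meyer~\cite{KM}, applied to generators by
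Green and Newbery~\cite{GN}.  It is observed
in~\cite[Section~4.2.1]{CFZ} that this model carries over to stores
when there are two periods.  For longer horizons the authors set it
aside, because of the dimension of the space of bids and the
complexity of market clearing.  They suggest that Cournot profits
should be upper bounds on what stores would earn in practice.

Later theory has largely kept to quantities or to restricted bids.
Anunrojwong et al~\cite{ABBX} and Jiang et al~\cite{JNS} bound the
loss of welfare when batteries compete in quantities.  Taylor et
al~\cite{TMCP} let each store bid a single price.  Bansal et
al~\cite{BYGM} propose bids for depths of cycles and study the
competitive equilibrium.  The work closest to ours concerns auctions
of several divisible goods.  Holmberg, Ruddell and Willems~\cite{HRW}
let the supply of each good depend on all prices.  With quadratic
costs and linear demand, they separate the market into single-good
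markets by a fixed bundling of the goods.  Glebkin, Malamud and
Teguia~\cite{GMT} obtain a nonlinear equilibrium for risk-averse
traders in many assets by reducing the problem to a differential
equation along rays, an idea which we also use.  For one good,
capacity constraints are known to help select a unique equilibrium;
see \cite{GN} and Holmberg~\cite{Hol}.  The difficulty with a store is
that its periods are linked by inequality constraints, and the set of
these which bind changes with the prices.

In the present paper we decide, for identical stores, linear prices
and any number of periods, when a supply function equilibrium exists
and what it is.  Section~\ref{sec:model} describes the market.  A bid
is any maximal monotone map from price vectors to feasible schedules,
and the clearing prices are always unique.

In Section~\ref{sec:single} we introduce a geometric condition on the
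feasible set of a store.  Under this condition each price vector
decomposes into nested storage cycles.  Both the condition and the
decomposition come from the nonlinear spectral theory developed for
image processing by Burger et al~\cite{BGMEC} and Bungert et
al~\cite{BBCN}.

Section~\ref{sec:competing} contains the main results.
Theorem~\ref{thm:exist} constructs an equilibrium under the geometric
condition, for identical stores and for certain fleets of unequal
sizes.  Theorem~\ref{thm:profit} confirms for this equilibrium the
upper bound suggested in~\cite{CFZ}, and shows how far from tight it
is when storage is in surplus.  Theorem~\ref{thm:main} shows that, for
identical stores, the condition is also necessary and the outcome is
unique.  It assumes neither symmetry nor continuity of the bids.

Finally, in Section~\ref{sec:variant} we apply the criterion to
identical stores with rate constraints and losses.  For stores which
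start and finish empty, over at least four periods, we find exactly
the parameters for which an equilibrium exists.

\section{Model}
\label{sec:model}

We use the physical model of~\cite{CFZ}, with $n\ge2$ stores and times
$t=1,\dots,T$.  If the stores together buy $X$ units at time $t$, the
price at that time is
\[
  \bar p_t+p'_tX,\qquad p'_t>0.
\]
The slopes $p'_t$ are known.  The levels $\bar p_t$ are not known when
bids are made.

A store has capacity $E>0$, rate limits $P_I,P_O>0$, efficiency
$\epsilon\in(0,1]$, and no running costs.  Its levels $S_t$ and
increments $d_t=S_t-S_{t-1}$ satisfy
\[
  0\le S_t\le E,\qquad -P_O\le d_t\le P_I,
\]
and $S_0=S_T$ is given.  At time $t$ it buys $h(d_t)$, where $h(d)=d$
for $d\ge0$ and $h(d)=\epsilon d$ for $d<0$.

We change units so as to remove the slopes.  Divide the price at time
$t$ by $\sqrt{p'_t}$, and put
\[
  a_t=\bar p_t/\sqrt{p'_t},\qquad q_t=-\sqrt{p'_t}\,h(d_t).
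\]
If store $j$ sells the vector $q_j\in\R^T$, the price vector is now
$p=a-\sum_jq_j$, and the profit of store $j$ is $\ip{p}{q_j}$.  The
squared Euclidean norm $|q|^2=\sum_tp'_th(d_t)^2$ measures the market
impact of a schedule.  When the price functions are the marginal costs
of the rest of the market, the gain in welfare due to storage is
$\frac12(|a|^2-|p|^2)$.

Let $K_j$ be the convex hull of the vectors which store $j$ can sell.
Taking the hull changes nothing when $\epsilon=1$.  When $\epsilon<1$
it amounts to letting the store divide each period between charging
and discharging.  Our general results use only that $K_j$ is a
polytope containing $0$.

\paragraph{Bids and market clearing.}
A \emph{bid} of store $j$ is a maximal monotone map $s_j$ from $\R^T$
to subsets of $K_j$.  Monotonicity means that
$\ip{p-\hat p}{q-\hat q}\ge0$ whenever $q\in s_j(p)$ and
$\hat q\in s_j(\hat p)$.  This is the analogue of a nondecreasing
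supply function with its jumps filled in.  A \emph{cost bid} is one
which is the subdifferential of a convex function.  Making such a bid
is equivalent to declaring a convex cost for each schedule.  The
auctioneer finds $p$ and $q_1,\dots,q_n$ such that
\begin{equation}
  \label{eq:clear}
  p=a-\sum_jq_j,\qquad q_j\in s_j(p),\quad j=1,\dots,n.
\end{equation}
For cost bids this is the usual maximisation of declared welfare.  We
need the following standard facts; see \cite[Chapter~II]{Bre} and
\cite[Chapter~12]{RW}.

\begin{proposition}
  \label{prop:mono}
  Let $s$ be a maximal monotone map on $\R^T$ with bounded range.
  \begin{compactenum}[(i)]
  \item The values of $s$ are nonempty and convex, and its graph is
    closed.  Sums and positive multiples of such maps are maximal
    monotone, as is any continuous monotone function on $\R^T$.
  \item For $\delta>0$, the map $(I+\delta s)^{-1}$ is everywhere
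    defined, single-valued and $1$-Lipschitz.
  \item The map $s_\delta=(I-(I+\delta s)^{-1})/\delta$ is monotone
    and $(1/\delta)$-Lipschitz.  As $\delta\to0$, $s_\delta(p)$
    converges to the element of least norm in $s(p)$.
  \end{compactenum}
\end{proposition}

Thus \eqref{eq:clear} determines a unique price $p(a)$.  Given the
other bids, the most that store $j$ could earn if it knew $a$ is
\begin{equation}
  \label{eq:V}
  V_j(a)=\max_{x\in K_j}
  \Bigl\langle\Bigl(I+\sum_{i\ne j}s_i\Bigr)^{-1}(a-x),\,x\Bigr\rangle,
\end{equation}
and it could earn this by bidding a fixed schedule.  The bids are
\emph{in equilibrium at} $a$ if some solution of \eqref{eq:clear}
gives each store $j$ the profit $V_j(a)$.  (Every solution then does
so, since the total profit depends only on the price.)
Following~\cite{KM}, we call the bids a \emph{supply function
  equilibrium} if they are in equilibrium at every $a\in\R^T$.  They
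then form a Nash equilibrium whatever the distribution of $a$.

\begin{remark}
  \label{rem:shift}
  If $\nu$ is orthogonal to $K_j$, maximality gives
  $s_j(p+\nu)=s_j(p)$.  For lossless stores, therefore, trades and
  profits are unchanged when a constant is added to every $\bar p_t$,
  and it makes no difference whether negative prices are allowed.
  When $T=2$ the bid of a lossless store is a nondecreasing function
  of the price differential, and we recover the two-period auction
  of~\cite{CFZ}.
\end{remark}

We write $\proj_K$ for the nearest-point projection onto $K$, and
$N_K(x)$ for the normal cone of $K$ at $x$.  Faces are nonempty and
include $K$ itself.  A face $F$ has affine hull $\aff F$, relative
interior $\ri F$, and parallel linear subspace $L_F$.

\section{The single store and its cycles}
\label{sec:single}

\subsection{Centred stores}

Let $K$ be a polytope containing $0$.  For each face $F$, let $w_F$ be
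the point of $\aff F$ nearest to $0$.  We call $K$ \emph{centred} if
\begin{equation}
  \label{eq:centred}
  w_F\in F\qquad\text{for every face $F$ of $K$.}
\end{equation}
In words: if we hold the constraints which bind on a face as
equalities, and minimise market impact while ignoring all the others,
then the result is feasible.  For symmetric polytopes this is the
condition (MINSUB) of~\cite{BGMEC,BBCN}.  When $K$ is centred we call
the vectors $w_F$ its \emph{cycles}.  They form a finite set $W$,
which contains $w_K=0$.

\begin{example}
  \label{ex:capacity}
  A lossless store with $E\le\min(P_I,P_O)$ is centred, for any
  horizon, slopes and initial level.  Its rate constraints are
  redundant, so a face is specified by the times at which the store is
  held full or empty.  Minimising $\sum_tp'_td_t^2$ makes $p'_td_t$
  constant between successive times at which the level is fixed.  The
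  level then moves monotonically between these times, and so stays in
  $[0,E]$.
\end{example}

\begin{example}
  \label{ex:rate}
  A lossless store whose capacity constraints are redundant is centred
  if the slopes are equal.  A face fixes some of the $d_t$ at their
  limits.  The minimisation replaces the other $d_t$ by their average,
  which respects those limits.
\end{example}

\subsection{Decomposition of prices}

The next result is the spectral decomposition of~\cite{BGMEC,BBCN}.
We give a proof, since our polytopes need not be symmetric and may
have $0$ on their boundary.

\begin{proposition}
  \label{prop:decomp}
  Let $K$ be centred.
  \begin{compactenum}[(i)]
  \item We have $\ip{w}{x}\le|w|^2$ for all $w\in W$ and $x\in K$.
  \item Every $p\in\R^T$ may be written as
    \begin{equation}
      \label{eq:decomp}
      p=u+\sum_{k=1}^r\alpha_kw_k,\qquad
      \alpha_k>0,\quad w_k\in W\setminus\{0\},
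    \end{equation}
    where $\ip{w_k}{w_l}=|w_l|^2$ for $k\le l$, where $\ip{u}{w_k}=0$
    for all $k$, and where $\ip{u}{x}\le0$ for all $x\in K$.
  \end{compactenum}
\end{proposition}

\begin{proof}
  (i) Let $w=w_F$ with $F\ne K$.  The affine function
  $g(x)=\ip{w}{x-w}$ vanishes on $\aff F$.  Let $G\supset F$ be a face
  of dimension one higher.  Within $\aff G$ it lies on one side of
  $\aff F$, so $g$ does not change sign on $G$.  Now $w_G\in G$ and
  $g(w_G)=-|w-w_G|^2$.  If this is negative then $g\le0$ on $G$.  If
  it is zero then $w=w_G$, and $g$ vanishes on $G$.  These faces $G$
  generate the tangent cone of $K$ along $F$, so $g\le0$ on $K$.

  (ii) Let $F$ be the face on which $\ip{p}{\cdot}$ is maximal.  If
  the maximum is $0$, take $u=p$.  Otherwise $w_F\ne0$.  Let $\alpha$
  be the largest number for which $\ip{p-\alpha w_F}{\cdot}$ is still
  maximal throughout $F$.  It is positive, because $\ip{w_F}{\cdot}$
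  is constant on $F$ and $K$ has finitely many vertices.  It is
  finite, because a maximum over $K$ cannot be negative.  The
  maximising face of $p-\alpha w_F$ strictly contains $F$.  Repeating
  the step, we obtain faces $F_1\subset\dots\subset F_r$, cycles
  $w_k=w_{F_k}$, and a remainder $u$ whose maximum is $0$ and is
  attained throughout $F_r$.  The stated relations hold because
  $w_k\in F_l$ for $k\le l$.
\end{proof}

The vector $u$ is the part of the price from which the store cannot
profit.  By (i), $|w_1|\ge\dots\ge|w_r|$.  Define the \emph{spectrum}
of $p$ to be the nonincreasing step function
\[
  \lambda_p=\sum_k\alpha_k\mathbf 1_{[0,|w_k|^2)}
  \qquad\text{on }[0,\infty).
\]
Integrals of functions of spectra are taken with respect to Lebesgue
measure on $[0,\infty)$.

\subsection{Bids built from cycles}

Let $\F$ be the set of nondecreasing functions $f$ on $[0,\infty)$
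with $f(0)=0$.  Given \eqref{eq:decomp}, put $\ell_0=0$ and
$\ell_k=\alpha_1+\dots+\alpha_k$, and define
\[
  f[p]=\sum_{k=1}^r\bigl(f(\ell_k)-f(\ell_{k-1})\bigr)w_k,
  \qquad f\in\F.
\]
This is linear in $f$, and $p=u+\id[p]$.  If $f\le c$ then
$f[p]\in cK$.  The construction resembles the application of a scalar
function to a symmetric matrix.  The first inequality below plays the
part which von Neumann's trace inequality plays in that setting;
compare Lewis~\cite{Lew}.

\begin{proposition}
  \label{prop:calculus}
  Let $K$ be centred, let $f,g\in\F$, and let $p=u+\id[p]$ and
  $\hat p$ be decomposed as in \eqref{eq:decomp}.  Then
  \begin{equation}
    \label{eq:trace}
    \ip{f[p]}{g[\hat p]}\le\int f(\lambda_p)g(\lambda_{\hat p}),
    \qquad \ip{u}{g[\hat p]}\le0,
  \end{equation}
  with equality in both when the two decompositions coincide.  Also
  \begin{equation}
    \label{eq:support}
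    \ip{f[p]}{x}\le\int f(\lambda_p),\qquad x\in K.
  \end{equation}
  The spectrum $\lambda_p$, and $f[p]$ for continuous $f$, do not
  depend on the decomposition chosen.  If $f$ is continuous and
  bounded, then $p\mapsto f[p]$ is the gradient of the convex function
  \begin{equation}
    \label{eq:phi}
    p\mapsto\int_0^\infty\max_{w\in W}
    \bigl(\ip{p}{w}-\ell|w|^2\bigr)\,df(\ell).
  \end{equation}
\end{proposition}

\begin{proof}
  We have
  $f(\lambda_p)=\sum_k(f(\ell_k)-f(\ell_{k-1}))\mathbf
  1_{[0,|w_k|^2)}$.  By Proposition~\ref{prop:decomp}, any two cycles
  satisfy
  \[
    \ip{w}{\hat w}\le\min(|w|^2,|\hat w|^2)
    =\int\mathbf 1_{[0,|w|^2)}\mathbf 1_{[0,|\hat w|^2)},
  \]
  with equality for cycles from the same decomposition.  Summation
  gives the first part of \eqref{eq:trace}.  The second part and
  \eqref{eq:support} follow directly from that proposition.

  Put $\ell_{r+1}=\infty$ and $w_{r+1}=0$, and let
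  $\ell_{k-1}<\ell<\ell_k$.  Then $\lambda_p-\ell$ is positive on
  $[0,|w_k|^2)$ and negative elsewhere.  Hence, for $w\in W$,
  \[
    \ip{p}{w}-\ell|w|^2\le\int_0^{|w|^2}(\lambda_p-\ell)
    \le\int_0^{|w_k|^2}(\lambda_p-\ell)=\ip{p}{w_k}-\ell|w_k|^2.
  \]
  Equality requires $|w|=|w_k|$ and $\ip{w}{w_k}=|w_k|^2$, that is,
  $w=w_k$.  So the maximiser $w(\ell)$ in \eqref{eq:phi} is unique for
  all but finitely many $\ell$.  It determines
  $\lambda_p=\int\mathbf 1_{[0,|w(\ell)|^2)}\,d\ell$ and, for
  continuous $f$, also $f[p]=\int w(\ell)\,df(\ell)$.  Differentiation
  under the integral in \eqref{eq:phi} gives the last assertion.
\end{proof}

Thus each continuous $f\in\F$ with $f\le c$ defines a cost bid for the
store $cK$.  By \eqref{eq:phi}, the store is cut into slices of size
$df(\ell)$, and the slice $\ell$ is offered for any one cycle $w$ at a
reserve price of $\ell|w|^2$ per unit of size.

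Projections are bids of this kind:
\begin{equation}
  \label{eq:proj}
  \proj_{cK}(zp)=f[p],\qquad\text{where }f(\ell)=\min(z\ell,c),
  \quad z,c>0.
\end{equation}
Indeed, with $g(\ell)=(z\ell-c)^+$, we have $zp-f[p]=zu+g[p]$.  The
inner product of this vector with any point of $cK$ is at most
$c\int g(\lambda_p)=\int g(\lambda_p)f(\lambda_p)$, and this bound is
attained at $f[p]$.

\section{Competing stores}
\label{sec:competing}

\subsection{Existence of an equilibrium}

Let $K$ be centred and let $K_j=c_jK$.  This is the case for stores as
in Example~\ref{ex:capacity} which start at a common fraction of their
capacities.  Suppose that store $j$ bids $\sigma_j[\,\cdot\,]$, where
$\sigma_j\in\F$ is continuous and $\sigma_j\le c_j$.

Let $\kappa$ be the inverse of $\pi\mapsto\pi+\sum_j\sigma_j(\pi)$.
Thus $\kappa(y)$ clears a market for a single good with demand $y-\pi$
and supply functions $\sigma_j$.  If $a=u+\id[a]$, then $u+\kappa[a]$
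has a decomposition with the same cycles as $a$, and with each
$\ell_k$ replaced by $\kappa(\ell_k)$.  The solution of
\eqref{eq:clear} is therefore
\begin{equation}
  \label{eq:outcome}
  p=u+\kappa[a],\qquad q_j=(\sigma_j\circ\kappa)[a].
\end{equation}
By Proposition~\ref{prop:calculus}, the profit of store $j$ and the
gain in welfare are respectively
\begin{equation}
  \label{eq:values}
  \int\kappa(\lambda_a)\,\sigma_j(\kappa(\lambda_a))
  \qquad\text{and}\qquad
  \frac12\int\bigl(\lambda_a^2-\kappa(\lambda_a)^2\bigr).
\end{equation}

So the market splits into single-good markets, in a way which depends
on $a$.  A deviating store need not respect this splitting, and may
change the cycles of the clearing price altogether.  The following
result shows that, for suitable $\sigma_j$, it gains nothing by doing
so.

\begin{theorem}
  \label{thm:exist}
  Let $K$ be centred and let $K_j=c_jK$.  Suppose that at least two of
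  the $c_j$ equal $1$, and that any which do not lie in $(0,\frac12]$.
  Let $\sigma\in\F$ be the continuous function which equals $1$ on
  $[1,\infty)$, is less than $1$ on $[0,1)$, and satisfies there,
  piecewise,
  \begin{equation}
    \label{eq:KM}
    (m-1)\sigma'(\pi)=\sigma(\pi)/\pi-1,
    \qquad m=\#\{j:c_j>\sigma(\pi)\}.
  \end{equation}
  Put $\sigma_j=\min(\sigma,c_j)$.  Then the bids
  $s_j(p)=\sigma_j[p]$ form a supply function equilibrium.  When every
  $c_j=1$, the common bid is
  \begin{equation}
    \label{eq:pareto}
    s^*(p)=\Ex\,\proj_K(Zp),\qquad\text{where}\quad
    \mathbb P(Z>z)=z^{-1/(n-1)},\quad z\ge1.
  \end{equation}
\end{theorem}

\begin{proof}
  Equation \eqref{eq:KM} is the single-good equation of~\cite{KM},
  with the boundary condition of~\cite{GN}.  We solve it downwards
  from $\pi=1$, increasing $m$ each time $\sigma$ passes one of the
  $c_j$.  With $\rho=\sigma/\pi$ and $\tau=-\log\pi$, it reads
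  \[
    \frac{d\rho}{d\tau}=\frac{(m-2)\rho+1}{m-1},\qquad
    \frac{d\log\sigma}{d\tau}=-\frac{1-1/\rho}{m-1}.
  \]
  Since $m\ge2$ and $\rho=1$ at $\tau=0$, we have $\rho\ge1+\tau$.
  Hence $\sigma$ decreases strictly to $0$ as $\pi\downarrow0$, so
  that it is well defined, and
  \begin{equation}
    \label{eq:rho}
    \sigma(\pi)\ge\pi,\qquad 1/\pi\le e^{\rho-1},\qquad 0<\pi\le1.
  \end{equation}

  \emph{Multipliers.}  Fix $j$.  Let
  $b(\pi)=\pi+\sum_{i\ne j}\sigma_i(\pi)$, with right derivative $b'$.
  Define
  \[
    \mu(\pi)=\pi-\sigma_j(\pi)/b'(\pi),\qquad\mu(0)=0.
  \]
  We claim that $\mu\in\F$, and that $\mu=0$ where $\sigma_j<c_j$.
  Where $\sigma<c_j$ we have $b'=1+(m-1)\sigma'=\rho$, so that
  $\mu=0$.  For $\pi\ge1$ we have $\mu=\pi-c_j$, and $b'$ is
  continuous at $\pi=1$.  This proves the claim if $c_j=1$.

  If $c_j\le\frac12$ there remains the range $c_j\le\sigma<1$.  There
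  \[
    b'=1+m\sigma'=\frac{m\rho-1}{m-1}\ge\rho,
  \]
  so $\mu\ge0$.  When $\pi$ increases through a point at which $m$
  falls, both $b'$ and $\mu$ jump upwards.  Between such points
  $\mu'=1+c_jb''/(b')^2$, and $\mu'\ge0$ is equivalent to
  \begin{equation}
    \label{eq:gap}
    (mc_j/\pi)\bigl((m-2)\rho+1\bigr)\le(m\rho-1)^2.
  \end{equation}
  For $\rho\ge\frac32$ this follows from $c_j/\pi\le\rho$ and
  \[
    (m\rho-1)^2-m\rho\bigl((m-2)\rho+1\bigr)=m\rho(2\rho-3)+1>0.
  \]
  For $1\le\rho\le\frac32$, \eqref{eq:rho} gives
  $c_j/\pi\le\frac12e^{\rho-1}\le\rho-\frac12$.  Each factor on the
  left of \eqref{eq:gap} is then at most $m\rho-1$.  The claim
  follows.

  \emph{The single-good inequality.}  For $y,\pi\ge0$ put
  \[
    \mathcal L(y,\pi)=\bigl(\pi-\mu(\kappa(y))\bigr)\bigl(y-b(\pi)\bigr)
    +c_j\mu(\kappa(y)).
  \]
  This is continuous in $\pi$, and except at finitely many points its
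  derivative in $\pi$ is
  \[
    \bigl(y-b(\pi)-\sigma_j(\pi)\bigr)
    +\bigl(\mu(\kappa(y))-\mu(\pi)\bigr)b'(\pi).
  \]
  Both terms are nonnegative for $\pi<\kappa(y)$ and nonpositive for
  $\pi>\kappa(y)$.  Since $\mu\,(c_j-\sigma_j)=0$, we obtain
  \begin{equation}
    \label{eq:scalar}
    \mathcal L(y,\pi)\le\mathcal L(y,\kappa(y))
    =\kappa(y)\,\sigma_j(\kappa(y)).
  \end{equation}

  \emph{Deviations.}  Let $a=u+\id[a]$.  Suppose that some other bid
  of store $j$ leads to the price $\hat p=\hat u+\id[\hat p]$.  The
  store then sells
  \[
    \hat q=a-\hat u-b[\hat p]\in c_jK.
  \]
  Put $\nu=(\mu\circ\kappa)[a]$.  Since $\ip{\hat u}{\hat q}\le0$, and
  by \eqref{eq:support},
  \[
    \ip{\hat p}{\hat q}\le
    \ip{\id[\hat p]-\nu}{a-(\hat u+b[\hat p])}
    +c_j\int\mu(\kappa(\lambda_a)).
  \]
  Expand the inner product into four terms.  The terms
  $\ip{\id[\hat p]}{a}$ and $\ip{\nu}{\hat u+b[\hat p]}$ appear with a
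  positive sign, and \eqref{eq:trace} bounds them from above.  Each of
  the other two involves only one decomposition, so \eqref{eq:trace}
  evaluates it exactly.  Therefore
  \[
    \ip{\hat p}{\hat q}\le\int\mathcal L(\lambda_a,\lambda_{\hat p})
    \le\int\kappa(\lambda_a)\,\sigma_j(\kappa(\lambda_a)),
  \]
  by \eqref{eq:scalar}.  By \eqref{eq:values}, the last expression is
  the profit of store $j$ when it does not deviate.

  Finally, if every $c_j=1$, the solution of \eqref{eq:KM} on $(0,1]$
  is
  \begin{equation}
    \label{eq:sigma}
    \sigma(\pi)=
    \begin{cases}
      \pi(1-\log\pi), & n=2,\\[1mm]
      \dfrac{(n-1)\pi^{1/(n-1)}-\pi}{n-2}, & n\ge3.
    \end{cases}
  \end{equation}
  In both cases this equals
  $\pi+\int_\pi^1(\pi/x)^{1/(n-1)}dx=\Ex\min(Z\pi,1)$.  Now
  \eqref{eq:pareto} follows from \eqref{eq:proj}.
\end{proof}

\subsection{Impact on profits and welfare}

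When stores bid quantities, the optimality condition for store $j$ is
$p-q_j\in N_{K_j}(q_j)$, that is, $q_j=\proj_{K_j}(p)$.  So
\eqref{eq:pareto} says that each store offers its average Cournot
response to prices which have been magnified by a Pareto factor.
Further, by \eqref{eq:proj}, the unique Cournot equilibrium is given
by \eqref{eq:outcome} and \eqref{eq:values} with
$\sigma_j^C(\pi)=\min(\pi,c_j)$ in place of $\sigma_j$.  This allows a
direct comparison.

Write $n_0(a)=\lambda_a(0)$.  A price-taking fleet $cK$ leaves the
price $a-\proj_{cK}(a)$.  By \eqref{eq:proj}, this price offers no
profit precisely when $c\ge n_0(a)$.  Thus $n_0(a)$ is the number of
stores needed to exhaust the opportunities for arbitrage.

\begin{theorem}
  \label{thm:profit}
  Consider the equilibrium of Theorem~\ref{thm:exist}, and any
  $a\in\R^T$.
  \begin{compactenum}[(i)]
  \item Each store earns at most its Cournot profit.  Welfare is at
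    least its Cournot value.
  \item Suppose that every $c_j=1$ and that $n\ge\max(3,n_0(a))$.  Let
    $\Pi$ be the total profit of the stores, and let
    $\Pi^{\mathrm{coop}}$ be the greatest total profit which they
    could make by cooperating.  Then
    \begin{equation}
      \label{eq:erosion}
      \frac{n}{11}\int\Bigl(\frac{\lambda_a}{n}\Bigr)^n\le\Pi\le
      n\int\Bigl(\frac{\lambda_a}{n}\Bigr)^n\le
      \frac4n\Bigl(\frac{n_0(a)}{n}\Bigr)^{n-2}\Pi^{\mathrm{coop}},
    \end{equation}
    while their total Cournot profit is
    $4n\Pi^{\mathrm{coop}}/(n+1)^2$.
  \end{compactenum}
\end{theorem}

\begin{proof}
  By \eqref{eq:values} it is enough to compare the single-good markets
  with demand $y-\pi$, for each value $y$ of $\lambda_a$.

  (i) By \eqref{eq:rho}, $\sigma_j\ge\sigma_j^C$.  The price is thus
  at most the Cournot price, which gives the assertion about welfare.
  The total quantity is at least the Cournot total.  In each market
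  the quantities have the form $\min(\theta,c_j)$ with $\theta$
  independent of $j$, so every store sells at least its Cournot
  quantity.  The profit of store $j$ is therefore at most what it
  would earn by selling the same quantity against the Cournot
  quantities of its rivals.  This is at most its Cournot profit.

  (ii) Here $y=\pi+n\sigma(\pi)\le n$.  Hence $\pi<1$ and
  $y/(n+1)\le\sigma\le y/n$.  By \eqref{eq:sigma},
  \[
    \pi^{1/(n-1)}\le\sigma\le\frac{n-1}{n-2}\,\pi^{1/(n-1)},
  \]
  so that $\frac14\sigma^{n-1}\le\pi\le\sigma^{n-1}$.  The total
  profit $n\pi\sigma$ therefore lies between $(4e)^{-1}n(y/n)^n$ and
  $n(y/n)^n$, and $4e<11$.

  Cooperating stores act as a single Cournot store $nK$.  It sells
  $y/2$ at the price $y/2$, so
  $\Pi^{\mathrm{coop}}=\frac14\int\lambda_a^2$.  Together with
  $\lambda_a\le n_0(a)$, this gives the last inequality in
  \eqref{eq:erosion}.  Under Cournot competition the price and each
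  quantity equal $y/(n+1)$, which gives the final assertion.
\end{proof}

Suppose, for instance, that there are ten stores where five would
exhaust the opportunities for arbitrage.  If they bid quantities they
keep about $33\%$ of the cooperative profit.  If they bid supply
functions they keep less than $0.16\%$ of it.

\subsection{Example}

Take $T=4$, all slopes equal to $1$, and three lossless stores of unit
capacity which start and finish empty and have no effective rate
limits.  The cycle $w_1=(-1,1,-1,1)$ fills and empties a store twice,
and $w_2=(-1,0,0,1)$ does so once.  Suppose that the prices in the
absence of storage turn out to be
\[
  a=(7.5,\;10.58,\;9.42,\;12.5)=(10,10,10,10)+0.58\,w_1+1.92\,w_2.
\]
Then $\ell_1=0.58$ and $\ell_2=2.5$.  Since
$\sigma(\pi)=2\sqrt\pi-\pi$, we have $\kappa(\ell_1)=0.01$ and
$\kappa(\ell_2)=0.25$.  By \eqref{eq:outcome},
\[
  p=(9.75,\;10.01,\;9.99,\;10.25),\qquad
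  q_j=(-0.75,\;0.19,\;-0.19,\;0.75).
\]
Each store earns about $0.379$, against $0.823$ under Cournot
competition.  The small differential between times $2$ and $3$ is
almost completely removed.

\subsection{Uniqueness, and necessity of the condition}

We now take identical stores with an arbitrary polytope $K$.  The
following theorem shows that Theorem~\ref{thm:exist} covers every case
in which they have an equilibrium.

The idea of the proof is to follow the average supply while prices
shrink along a ray.  We show that it moves like a damped particle
confined to $K$, and that its energy is bounded in a way which
restricts collisions with the boundary.  If $K$ is not centred, we
find a ray on which a forbidden collision must occur.

\begin{theorem}
  \label{thm:main}
  Let $n\ge2$ stores have as their common feasible set a polytope $K$
  containing $0$.  A supply function equilibrium exists if and only if
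  $K$ is centred.  In that case every equilibrium satisfies
  $\sum_js_j=ns^*$, with $s^*$ given by \eqref{eq:pareto}, and gives
  all the stores equal profits at every $a$.  The only equilibrium in
  cost bids is $s_1=\dots=s_n=s^*$.
\end{theorem}

\begin{proof}
  Sufficiency is part of Theorem~\ref{thm:exist}.  Let $s_1,\dots,s_n$
  be any equilibrium, and put
  \[
    s=\frac1n\sum_js_j,\qquad q(a)=\frac{a-p(a)}n\in s(p(a)),\qquad
    R=\max_{x\in K}|x|.
  \]
  The maps $p$ and $q$ are Lipschitz, and $q$ is monotone.  By
  \eqref{eq:V}, each $V_j$ is nonnegative and $R$-Lipschitz.  Let
  $Q_j(a)$ be the set of $x\in K$ such that
  \[
    a-p(a)-x\in\sum_{i\ne j}s_i(p(a))
    \quad\text{and}\quad\ip{p(a)}{x}=V_j(a).
  \]
  It contains the equilibrium allocation of store $j$, it is convex,
  and $Q_j$ has a closed graph.  A store which absorbs a change $\eta$
  in $a$ leaves the price unaltered.  Hence
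  \begin{equation}
    \label{eq:key}
    V_j(a+\eta)\ge V_j(a)+\ip{p(a)}{\eta}
    \qquad\text{if }x\in Q_j(a)\text{ and }x+\eta\in K.
  \end{equation}

  \emph{Step 1: profits are equal.}  Let $\Delta=V_i-V_j$.  Take
  $\delta\in(0,1)$, any $a$, and $x\in Q_i(a)$.  By Kakutani's fixed
  point theorem there is $y\in K$ with $y\in Q_j(a+\eta)$, where
  $\eta=\delta(y-x)$.  Both $x+\eta$ and $y-\eta$ lie in $K$, so
  \eqref{eq:key} gives
  \[
    V_i(a+\eta)\ge V_i(a)+\ip{p(a)}{\eta},\qquad
    V_j(a+\eta)\le V_j(a)+\ip{p(a+\eta)}{\eta}.
  \]
  Since $\ip{p(a)}{x}=V_i(a)$ and $\ip{p(a+\eta)}{y}=V_j(a+\eta)$,
  each of the two inner products equals
  $-\delta\Delta(a)+O(\delta^2)$.  Thus
  \[
    \Delta(a+\eta)\ge\Delta(a)-C\delta^2,\qquad
    V_j(a+\eta)\le V_j(a)-\delta\Delta(a)+C\delta^2,
  \]
  where $C$ depends only on $R$.  Fix $M>0$, repeat this move
  $\lfloor M/\delta\rfloor$ times, and let $\delta\to0$.  As
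  $V_j\ge0$, we obtain $0\le V_j(a)-M\Delta(a)$.  Since $M$ is
  arbitrary, $\Delta\le0$.  Exchanging $i$ and $j$ shows that all the
  $V_j$ equal $V=\ip{p}{q}$.

  \emph{Step 2: first-order conditions.}  Where $p$ is differentiable,
  put $A=Dq$ and $\mu=p-\nabla V$, so that $Dp=I-nA$.  By
  \eqref{eq:key}, the allocation of each store maximises
  $\ip{\mu}{\cdot}$ over $K$.  So does their average, and hence
  $\mu\in N_K(q)$.

  Fix a face $F$, and let $P$ be the orthogonal projection onto $L_F$.
  The derivative of a Lipschitz function vanishes almost everywhere on
  each of its level sets.  So $(I-P)A=0$ almost everywhere on
  $\{q\in F\}$.  At such a point, any $\nu\perp L_F$ satisfies
  $A^\top\nu=0$.  Since $A+A^\top$ is positive semidefinite, it also
  satisfies $A\nu=0$.  Thus $A=PAP$.

  Next consider the set of $a$ for which every face containing $q(a)$
  contains $F$.  This set is open and includes $\{q\in\ri F\}$.  On it
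  $P\mu=0$, that is, $Pp=P\nabla V$, almost everywhere.
  Distributional second derivatives are symmetric, so $P(Dp)P$ is
  symmetric almost everywhere on this set.  It follows that $A$ is
  symmetric almost everywhere on $\{q\in\ri F\}$.

  Call $a$ \emph{regular} if $A$ exists and $A=A^\top=PAP$, where $F$
  is the face with $q(a)\in\ri F$.  We have shown that almost every
  $a$ is regular.  At a regular point $\nabla V=q+A(p-nq)$.  Writing
  $v=A(p-nq)$, we have
  \begin{equation}
    \label{eq:moreau}
    p-q=v+\mu,\qquad v\in L_F,\qquad\mu\in N_K(q)\subset L_F^\perp.
  \end{equation}
  In particular $v$ is the projection of $p-q$ onto the tangent cone
  of $K$ at $q$.  Since $A\mu=0$, we have $Av=A(p-q)$.  The vector
  $\xi=(n-1)p-nv$ therefore satisfies
  \begin{equation}
    \label{eq:xi}
    (Dq)\xi=-v,\qquad(Dp)\xi=(n-1)p.
  \end{equation}

  As $Dp$ is symmetric almost everywhere, $p$ is a gradient.  Hence
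  $\mu=\nabla\Gamma$ for a locally Lipschitz function $\Gamma$, which
  is differentiable at every regular point.  For $x\in K$,
  \[
    \ip{\mu}{a-(n+1)x}\ge\ip{\mu}{a-(n+1)q}=\ip{\mu}{p-q}=|\mu|^2.
  \]
  So $|\nabla\Gamma(a)|\le\dist(a,(n+1)K)$ almost everywhere.  The
  right side is continuous, and so bounds the rate of change of
  $\Gamma$ along every segment.  Thus $\Gamma$ is constant on
  $(n+1)K$, and we take the constant to be $0$.  Integrating from the
  nearest point of $(n+1)K$ gives
  $|\Gamma(a)|\le\frac12\dist(a,(n+1)K)^2$.  Finally, $a=p+nq$ implies
  $\dist(a,(n+1)K)\le\dist(p,K)$, and so
  \begin{equation}
    \label{eq:bounds}
    |\mu|\le\dist(p,K),\qquad|\Gamma|\le\tfrac12\dist(p,K)^2.
  \end{equation}

  \emph{Step 3: supply along rays.}  Let $0<\delta\le1$.  The map
  $a\mapsto y=p(a)+\delta q(a)$ is a bi-Lipschitz bijection, with
  inverse $a=y+(n-\delta)s_\delta(y)$, and $s_\delta(y)=q(a)$.
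  Differentiate the last identity in the direction $\xi$, using
  \eqref{eq:xi}.  For almost every $y$ this gives
  \[
    (n-1)Ds_\delta(y)\,y=-v+\delta Ds_\delta(y)\bigl((n-1)q+v\bigr).
  \]
  Since $\|\delta Ds_\delta\|\le1$ and $|v|\le|y|+2R$, we have
  $|Ds_\delta(y)y|\le C'(1+|y|)$, with $C'$ independent of $\delta$.
  Integration gives a local Lipschitz bound for
  $\tau\mapsto s_\delta(e^{-\tau}y)$ which is uniform in $\delta$.  It
  holds for almost every $y$, and then by continuity for every $y$.

  Let $s^0$ be the selection of least norm from $s$.  Letting
  $\delta\to0$ shows that, for each $p_0\in\R^T$, the paths
  \[
    p_\tau=e^{-\tau}p_0,\qquad q_\tau=s^0(p_\tau),\qquad
    a_\tau=p_\tau+nq_\tau,\qquad\tau\in\R,
  \]
  are locally Lipschitz.  They satisfy $p(a_\tau)=p_\tau$ and
  $q(a_\tau)=q_\tau$.

  Consider the points $a$ which are not regular, or at which $Dp$ is
  singular.  By the area formula for Lipschitz maps~\cite{EG}, their
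  image under $p$ is a null set.  By Fubini's theorem, almost every
  $p_0$ is such that $p_\tau$ avoids this set for almost every $\tau$.
  We call such $p_0$ \emph{generic}.  We call a time \emph{good} if
  $p_\tau$ avoids the set and the paths are differentiable there.

  At a good time $(Dp)\dot a_\tau=-p_\tau$, so that
  $(n-1)\dot a_\tau=-\xi$ by \eqref{eq:xi}.  Evaluating $v$ and $\mu$
  at $a_\tau$, we obtain
  \begin{equation}
    \label{eq:flow}
    (n-1)\dot q_\tau=v_\tau=p_\tau-q_\tau-\mu_\tau,\qquad
    \frac{d}{d\tau}\Gamma(a_\tau)=\ip{\mu_\tau}{\dot p_\tau}.
  \end{equation}

  \emph{Step 4: an energy inequality.}  Let $p_0$ be generic.
  Monotonicity of $N_K$ and \eqref{eq:flow} give, for $\delta>0$ and
  almost every $\tau$,
  \[
    \frac{n-1}2\frac{d}{d\tau}|q_{\tau+\delta}-q_\tau|^2\le
    \ip{q_{\tau+\delta}-q_\tau}
    {(p_{\tau+\delta}-q_{\tau+\delta})-(p_\tau-q_\tau)}.
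  \]
  Integrate between two good times, multiply by $(n-1)/\delta^2$, and
  let $\delta\to0$.  The increment of $\frac12|v|^2$ between these
  times is then at most $\int\ip{v}{\dot p-\dot q}\,d\tau$.  Since
  $|\mu|^2=|p-q|^2-|v|^2$, the increment of $\frac12|\mu|^2$ is at
  least
  \[
    \int\ip{\mu}{\dot p-\dot q}\,d\tau=\int\ip{\mu}{\dot p}\,d\tau.
  \]
  So $\frac12|\mu_\tau|^2-\Gamma(a_\tau)$ is nondecreasing over the
  good times.  By \eqref{eq:bounds} it tends to $0$ as
  $\tau\to\infty$, and it is nonnegative whenever
  $|\mu_\tau|\ge\dist(p_\tau,K)$.  Therefore
  \begin{equation}
    \label{eq:energy}
    \begin{gathered}
      \text{if $|\mu_\tau|\ge\dist(p_\tau,K)$ at some good time,}\\
      \text{then $|\mu_\tau|^2=2\Gamma(a_\tau)$ at all later good times.}
    \end{gathered}
  \end{equation}

  \emph{Step 5: $K$ is centred.}  Suppose that $w=w_F\notin F$ for
  some face $F$.  Then $F$ is neither a vertex nor $K$.  For
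  $y\in\ri F$ put $z_\tau=w+e^{-\tau}(y-w)$.  The solutions of
  \begin{equation}
    \label{eq:free}
    (n-1)\dot x_\tau=z_\tau-x_\tau,\qquad x_0\in K,
  \end{equation}
  converge to $w$, uniformly in $x_0$ and $y$.  Choose $\tau^*>0$ at
  which they all lie outside $F$.

  We first find a ray on which $q_\tau$ remains in $F$ until time
  $\tau^*+1$.  Choose $\nu_0\in L_F^\perp$, with $|\nu_0|<1$, whose
  maximising face is $F$.  Its projection onto the tangent cone of $K$
  at any point of $K\setminus F$ is nonzero, and there are finitely
  many such cones.  Hence there are $\beta>0$ and an open
  neighbourhood $U$ of $\nu_0$ in $L_F^\perp$ with the following
  property.  Each $\nu\in U$ has $|\nu|\le1$ and maximising face $F$,
  and its projections onto those cones have norm at least $\beta$.

  For any $M>0$ the set $\ri F+MU$ is open in $\R^T$, so it contains a
  generic point $p_0=y+M\nu$.  Projection onto a convex cone is
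  positively homogeneous and $1$-Lipschitz.  By \eqref{eq:moreau} and
  \eqref{eq:flow}, at each good time with $q_\tau\notin F$,
  \[
    (n-1)\frac{d}{d\tau}\ip{\nu}{q_\tau}=\ip{\nu}{v_\tau}
    \ge Me^{-\tau}\beta^2-|e^{-\tau}y-q_\tau|
    \ge e^{-\tau}(M\beta^2-R)-R.
  \]
  Take $M$ so large that the right side is at least $1$ for
  $\tau\le\tau^*+1$.  If $q_\tau$ were outside $F$ at such a time,
  then $\ip{\nu}{q_\tau}$ would be below its maximum, and would
  decrease at a fixed rate for ever as we went back in time.  This is
  impossible, so $q_\tau\in F$ for all $\tau\le\tau^*+1$.

  Now consider good times in $[0,\tau^*+1]$.  The projection of
  $p_\tau$ onto $\aff F$ is $z_\tau$, and $v_\tau\in L_F$.  Let
  $\zeta_\tau$ be the component of $\mu_\tau$ in $L_F$.  Then
  \begin{equation}
    \label{eq:inface}
    (n-1)\dot q_\tau=z_\tau-q_\tau-\zeta_\tau,\qquad
    |\mu_\tau|^2=|p_\tau-z_\tau|^2+|\zeta_\tau|^2.
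  \end{equation}
  By \eqref{eq:moreau}, $\ip{\zeta_\tau}{x-q_\tau}\le0$ for all
  $x\in F$, and $|\zeta_\tau|^2=\ip{\zeta_\tau}{z_\tau-q_\tau}$.  So
  $\zeta_\tau=0$ if either $q_\tau\in\ri F$ or $z_\tau\in F$.

  For small $\tau\ge0$ we have $z_\tau\in\ri F$.  At those times
  $\zeta_\tau=0$, and so
  $|\mu_\tau|=|p_\tau-z_\tau|\ge\dist(p_\tau,K)$.  By
  \eqref{eq:energy}, $|\zeta_\tau|^2$ agrees almost everywhere on
  $[0,\tau^*+1]$ with the \emph{continuous} function
  \[
    \theta(\tau)=2\Gamma(a_\tau)-|p_\tau-z_\tau|^2.
  \]
  Further, $q_\tau$ initially solves \eqref{eq:free}, and so lies in
  $\ri F$ for small $\tau>0$.  It continues to solve \eqref{eq:free}
  until the first time $\tau_1>0$ at which it leaves $\ri F$.  Hence
  $\tau_1\le\tau^*$ and $\theta(\tau_1)=0$.

  Choose an affine function $g$ which is nonnegative on $F$, positive
  on $\ri F$, and zero at $q_{\tau_1}$.  Before $\tau_1$,
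  \[
    (n-1)\frac{d}{d\tau}g(q_\tau)=g(z_\tau)-g(q_\tau),
  \]
  so $g(z_\tau)$ must be negative at some earlier time.  But
  $g(z_\tau)$ is monotone in $\tau$ and starts positive, so
  $g(z_{\tau_1})<0$.  By \eqref{eq:inface} and the continuity of
  $\theta$, for almost every $\tau$ just after $\tau_1$,
  \[
    (n-1)\frac{d}{d\tau}g(q_\tau)\le
    g(z_\tau)+|\nabla g|\sqrt{\theta(\tau)}<0.
  \]
  Thus $g(q_\tau)$ becomes negative, which contradicts $q_\tau\in F$.
  So $K$ is centred.

  \emph{Step 6: uniqueness.}  By Theorem~\ref{thm:exist}, the common
  bid $s^*$ is now also an equilibrium.  Take $p_0$ generic for both
  equilibria, with corresponding paths $q_\tau$ and $q^*_\tau$.  By
  \eqref{eq:flow} and the monotonicity of $N_K$,
  \[
    \frac{n-1}2\frac{d}{d\tau}|q_\tau-q^*_\tau|^2\le-|q_\tau-q^*_\tau|^2.
  \]
  The paths are bounded as $\tau\to-\infty$, so they coincide.  Thus
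  $s^*(p)\in s(p)$ for almost every $p$.  Since $s^*$ is continuous
  and the graph of $s$ is closed, this holds for every $p$.
  Maximality of $s^*$ then gives $s=s^*$.

  Finally, let $s_j=\partial\phi_j$ be a cost bid, and write
  $s^*=\nabla\phi^*$.  By Step~1,
  $\ip{p}{\nabla\phi_j(p)}=\ip{p}{\nabla\phi^*(p)}$ for almost every
  $p$.  So $\phi_j-\phi^*$ is constant along almost every ray from the
  origin.  By continuity it is constant, and $s_j=s^*$.
\end{proof}

\section{Variant problems: rate constraints and losses}
\label{sec:variant}

Examples~\ref{ex:capacity} and~\ref{ex:rate} give equilibria for
lossless stores which face constraints of only one kind.  We now allow
all the features of Section~\ref{sec:model} together.  We take stores
which start and finish empty, as in the numerical examples
of~\cite{CFZ}.  Recall that for $\epsilon<1$ the set $K$ is a convex
hull, and that prices may have either sign.

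\begin{theorem}
  \label{thm:physical}
  Let $T\ge4$, and consider $n\ge2$ identical stores with
  $S_0=S_T=0$.  Whatever the slopes $p'_t>0$, a supply function
  equilibrium exists if and only if
  \[
    \epsilon=1\qquad\text{and}\qquad E\le\min(P_I,P_O).
  \]
  Otherwise there is a finite set of vectors
  $(\bar p_1,\dots,\bar p_T)$ such that no bids are in equilibrium at
  all of them.  If $\epsilon=1$, these vectors may be chosen so that
  all attainable prices are positive.
\end{theorem}

\begin{proof}
  By Theorem~\ref{thm:main} and Example~\ref{ex:capacity}, the first
  assertion follows if in each remaining case we find a face which
  violates \eqref{eq:centred}.

  Suppose that $\epsilon=1$ and $E>\min(P_I,P_O)$.  Then $K$ has
  dimension $T-1$.  The schedule with $S_2=E$ and all other levels
  zero is infeasible, and it violates only rate constraints at times
  strictly between $1$ and $T$.  So some such constraint, at a time
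  $t$ say, defines a facet $F$.  On $\aff F$ the only restrictions are
  that $\sum_kd_k=0$ and that $d_t$ has its limiting value.  At $w_F$
  the numbers $p'_kd_k$, $k\ne t$, are equal, so each such $d_k$ has
  the opposite sign to $d_t$.  If $d_t=P_I$ then $S_1=d_1<0$.  If
  $d_t=-P_O$ then $S_{T-1}=-d_T<0$.  In either case $w_F\notin F$.

  Suppose that $\epsilon<1$.  Write $h_t=h(d_t)$ and fix
  $c\in(1,1/\epsilon)$.  Since $\sum_td_t=0$, the revenue of a store
  at fixed prices $r_t$, in the original units, is
  $\sum_t(d_t-r_th_t)$.  We identify faces by maximising this term by
  term.

  If $B=\min(E,P_O)<2P_I$, take
  $r=(1,1/\epsilon,1,2/\epsilon,c,\dots,c)$.  The maximisers are the
  feasible schedules with
  \[
    d_1\ge0,\quad d_2\le0,\quad d_3\ge0,\quad d_4=-B,\quad
    d_t=0\ \ (t>4).
  \]
  They include all those with these signs, with $d_1+d_2+d_3=B$, and
  with $(d_1,d_2,d_3)$ near $(B/2,0,B/2)$.  So the face $F$ has
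  dimension two, and on $\aff F$ the only restriction on $h_1,h_2,h_3$
  is $h_1+h_2/\epsilon+h_3=B$.  Minimising $\sum_tp'_th_t^2$ gives
  $h_2>0$, whereas $h_2\le0$ on $F$.

  If $\min(E,P_O)\ge2P_I$, take
  $r=(\frac12,1/\epsilon,1,1/\epsilon,c,\dots,c)$.  The maximisers are
  now the feasible schedules with
  \[
    d_1=P_I,\quad d_2\le0,\quad d_3\ge0,\quad d_4\le0,\quad
    d_t=0\ \ (t>4).
  \]
  The face again has dimension two, and the only restriction on
  $h_2,h_3,h_4$ in its affine hull is
  $h_2/\epsilon+h_3+h_4/\epsilon=-P_I$.  So $h_3<0$ at $w_F$, whereas
  $h_3\ge0$ on $F$.

  For the second assertion, identify each bid $s$ with
  $J=(I+s)^{-1}$.  Bids correspond exactly to the firmly nonexpansive
  maps $J$ on $\R^T$ for which $I-J$ takes values in $K$
  \cite[Chapter~12]{RW}.  These form a compact set under locally
  uniform convergence.  When bids converge, the solutions of
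  \eqref{eq:clear} converge along a subsequence to a solution for the
  limiting bids.  The same holds when one store deviates to a fixed
  schedule.  Hence, for each $a$, the $n$-tuples of bids which are in
  equilibrium at $a$ form a closed set.  If these sets have empty
  intersection, then so do finitely many of them.  The last assertion
  follows from Remark~\ref{rem:shift}.
\end{proof}

\begin{remark}
  Formula \eqref{eq:pareto} defines a cost bid for any polytope $K$
  containing $0$.  Suppose that all the stores make this bid and that
  the price is $p$.  Put $\mu=p-\proj_K(p)$.  Then no store can gain
  more than
  \begin{equation}
    \label{eq:regret}
    n\ip{\mu}{\proj_K(p)-s^*(p)}
  \end{equation}
  by deviating.  To see this, let
  $\psi(p)=\frac12|p|^2-\frac12\dist(p,K)^2$ and
  $\phi(p)=\Ex[\psi(Zp)/Z]$.  These are convex, with gradients
  $\proj_K$ and $s^*$.  Integration by parts gives
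  $(n-1)\ip{p}{s^*(p)}=n\phi(p)-\psi(p)$.  A deviation which leads to
  the price $\hat p$ therefore earns
  \[
    \ip{\hat p}{a}-|\hat p|^2+\psi(\hat p)-n\phi(\hat p).
  \]
  This is concave in $\hat p$, with gradient $-\mu$ at $p$.  The gain
  is thus at most $\ip{\mu}{(a-\hat p)-ns^*(p)}$, and $a-\hat p\in nK$
  gives \eqref{eq:regret}.  In particular, even with rate limits and
  losses, the bids are in equilibrium at $a$ whenever the constraints
  which bind at $\proj_K(p)$ still bind at $\proj_K(zp)$ for all
  $z\ge1$.
\end{remark}

\section{Conclusions}

Supply function bidding extends to stores trading over any number of
periods, with unique clearing prices.  For identical stores and linear
prices, an ex post equilibrium exists exactly when the feasible
polytope is centred, and its prices and profits are then unique.  Each
realisation of prices splits the market into single-good markets, one
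for each cycle.  Cournot profits are then upper bounds, as anticipated
in~\cite{CFZ}.  When storage is in surplus they can overstate the
income available to repay capital costs by orders of magnitude.

The condition holds for lossless stores which can fill or empty within
one trading period.  For stores which start and finish empty, over
four or more periods, it holds in no other case.  For the remaining
stores of this kind, any equilibrium bids must depend on beliefs about
prices.  Our results leave open whether equilibria in expected profit
exist for a given distribution.  They also leave open the case of
nonlinear prices and, for unequal stores, both uniqueness and
existence beyond the sizes covered by Theorem~\ref{thm:exist}.

\end{document}
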